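# MINIMAX REGRET FOR STOCKING A BIKE SHARING RACK FROM CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each day an operator chooses how many bikes to place on a rack of capacity $B$, and never sees the customers who find it empty or full. Pick-ups and drop-offs are independent Poisson processes whose unknown, time-varying rates repeat daily. For positive, piecewise constant rates, Gibbons, Grant, and Szechtman (2023) gave an asymptotic per-period regret bound of $O(t^{-1/2})$, with a constant depending on the rates. We show that the minimax regret over $T$ days is of order $\sqrt T+B\log(T+1)$, with universal constants. The upper bound holds for all integrable rates, and is attained by a policy that uses no simulation and knows neither the rates nor $T$. The lower bound holds for piecewise constant rates of unrestricted size, even without censoring. If the optimal level is unique, lies strictly between $0$ and $B$, and beats every other level by at least $\Delta$, the same policy has total regret $O(B\log(B+1)+1/\Delta)$ over an infinite horizon.

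## 1 INTRODUCTION

In sequential simulation optimization, a model is fitted to data from a system while that system is being operated. Today's decision may then determine what can be learned for tomorrow, and a method has to be judged by the cost it incurs while learning.

Gibbons, Grant, and Szechtman (2023), henceforth GGS, study this feedback at one rack of a *Bike Sharing System* (BSS). The operator sets the morning stock so as to minimize the expected number of customers who find no bike or no free dock. These customers leave no record. GGS estimate hourly demand rates and choose the stock greedily by Sample Average Approximation (SAA). Their main result, Theorem 4, assumes positive, piecewise constant rates and $\Omega(t)$ simulations on day $t$. It states that the per-period regret is $O(t^{-1/2})$ as $t\to\infty$.

That guarantee concerns one fixed instance. Its constant grows with the volume of demand and with the severity of censoring, and it does not say when the asymptotic regime begins. These limitations are real: we show that the worst-case regret of greedy SAA is linear in the horizon.

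We determine the best possible worst-case guarantee. For arbitrary integrable rates and on every day $t$, our policy has per-period regret at most
$$C\left(\frac1{\sqrt t}+\frac{B\log(t+1)}{t}\right),$$
where $C$ is universal. Its cumulative regret is $O(\sqrt T+B\log(T+1))$, and no policy does better in the worst case, even if it sees all demand. Thus the leading term depends on neither the demand nor the capacity, and censoring costs only a constant factor. When the optimal level is unique and interior, the per-period regret improves to $O(t^{-3/2})$ and the cumulative regret is bounded.

Three facts drive the upper bound. First, whether the rack fills or empties first is observable, and is an unbiased subgradient of the objective. Second, the noise in this signal is at most $O(B)$ times the local slope of its mean, whatever the rates. Third, two adjacent levels can be compared from $O(n)$ censored days with mean squared error $100/n$, however heavy the censoring.

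Section 2 discusses earlier work, and Section 3 gives the model and the policy. Section 4 contains the analysis and the main theorem. Section 5 compares the policy with greedy SAA, and Section 6 concludes.

## 2 RELATED LITERATURE

The rack model and the convexity of its objective are due to Raviv and Kolka (2013). Freund et al. (2022) establish discrete convexity along sample paths, and the coupling in our Lemma 1 is of that kind. Neither paper studies regret.

Song and Shanbhag (2019) analyze simulation optimization with streaming data that do not depend on the decisions. GGS introduce decision-dependent censoring, and theirs is the only earlier regret bound we know for this model. The follow-up that they list as in progress was not available to us. Lambert et al. (2025) give an asymptotic analysis of a greedy streaming method for staffing an $M/G/c$ queue.

In inventory theory, Huh and Rusmevichientong (2009) obtain subgradients from censored sales. Besbes and Muharremoglu (2013) show that with discrete demand such data can make active exploration necessary, and Lugosi et al. (2017) treat adversarial demand. Han et al. (2026) obtain square-root regret for episodic lost-sales problems, with a leading factor proportional to the demand support. Censoring is one-sided in all of these models, so more stock reveals more demand. At a rack, extra stock reveals pick-ups but hides drop-offs. Jiang et al. (2025) obtain regret $O(n^{2.5}\sqrt T)$ for repositioning a divisible fleet among $n$ locations, in a model without blocked returns.

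One could also apply a convex bandit algorithm (Agarwal et al. 2013) to the number of served customers, as Agrawal and Jia (2022) do for lost-sales inventory. The resulting bound has extra logarithmic factors and scales with the noise in that count, which grows with demand.

Several of our tools are borrowed. The estimator is a product-limit construction in the manner of Kaplan and Meier (1958) and Aalen and Johansen (1978), an approach used for inventory by Huh et al. (2011). The $1/n$ step size and its analysis follow Hazan et al. (2007). We also use sequential explore-then-commit (Garivier et al. 2016), restarts with squared horizons (Besson and Kaufmann 2018), and Le Cam's two-point method (Tsybakov 2009). The main new ingredients are Lemmas 2 and 3, whose bounds do not depend on the rates.

## 3 MODEL

A rack has capacity $B\ge1$, and a day is the interval $[0,H]$. Attempted drop-offs $X$ and pick-ups $Y$ are independent Poisson processes with rates $\lambda(u)$ and $\mu(u)$, and are i.i.d. across days. The rack level $Z$ starts at the chosen value $b\in\{0,\dots,B\}$. A drop-off is lost if the rack is full, and a pick-up is lost if it is empty. The operator observes only the path of $Z$.

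Let $f(b)$ be the number of customers lost in a day, and put
$$F(b)=\mathbb Ef(b),\qquad G(b)=F(b)-\min F,\qquad g(b)=F(b)-F(b-1).$$
A policy chooses $b_t$ from the records of earlier days, possibly at random. Its per-period regret is $r_t=\mathbb EG(b_t)$, and its cumulative regret is $R_T=\sum_{t\le T}r_t$.

**Assumption A0 (Integrable rates):** The rates $\lambda$ and $\mu$ are nonnegative and integrable on $[0,H]$.

**Assumption A1 (Piecewise constant rates):** $H$ is an integer, and both rates are positive constants on each hour $[j-1,j)$.

Assumption A1 is the setting of GGS; we place no common upper limit on its constants. Unless stated otherwise, we assume only A0.

For integers $i\le b\le j$ with $i<j$, define $\chi(b;i,j)$ from the walk $b+X-Y$ on $[0,H]$. It is $+1$ if the walk reaches $j$ and does so before reaching $i$, it is $-1$ in the reverse case, and it is $0$ if the walk reaches neither. The rack level equals this walk until it first reaches $0$ or $B$. Hence the *signal* $O=\chi(b;0,B)$ is observed on a day started at $b$. Write
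$$p(b)=\mathbb P(O=1),\quad q(b)=\mathbb P(O=-1),\quad h=p-q,\quad s=p+q .$$
Then $h(0)=-1$, $h(B)=1$, and $q$ is nonincreasing.

**Lemma 1 (Observable Subgradient)** For $0\le b<B$,
$$f(b+1)-f(b)=\chi(b;-1,B)=\chi(b+1;0,B+1),\qquad h(b)\le g(b+1)\le h(b+1).$$

*Proof:* Give the same customers to racks started at $b$ and $b+1$. They differ by one bike until the lower rack loses a pick-up or the upper rack loses a drop-off, and they coincide afterwards. These two events occur when $b+X-Y$ reaches $-1$ and $B$ respectively, which proves the identity. Lowering either barrier can only increase $\chi$, which proves the inequalities. ■

It follows that $F$ is convex, $|g|\le1$, and $h$ is nondecreasing. Fix $z\in\{0,\dots,B-1\}$ with $h(z)\le0\le h(z+1)$. One of $z$ and $z+1$ is optimal, and since $h(a)$ is a subgradient at $a$,
$$G(a)\le|h(a)|\,\bigl(1+\operatorname{dist}(a,\{z,z+1\})\bigr).\tag{1}$$

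The signal cannot decide between $z$ and $z+1$, so we also need an estimator of $g(b+1)$. A *block* of size $n$ at level $b<B$ consists of $n$ *lead days* started at $b$. It may also contain $n$ further days started at $b+1$, and it must do so if $b=0$. Overlay the records $Z_i$ of these days on a common clock, and let $Q(u)$ count the days with $Z_i(u)>0$.

Lead day $i$ is *live* until the first time $\tau_i$ at which its rack is full. It starts with weight $w_i=1$. Whenever a pick-up is recorded on any day of the block, say at time $u$, multiply by $1-1/Q(u-)$ the weight of each live lead day whose rack was empty just before $u$. The estimate is
$$\hat g=\frac1n\sum_{i=1}^n w_i(H)\bigl(1+\mathbb I(\tau_i\le H)\bigr)-1 .\tag{2}$$
Exchanging bikes with free docks gives an estimator of $F(b-1)-F(b)$. For $0<b<B$, therefore, $n$ days at level $b$ yield estimates of both $F(b+1)-F(b)$ and $F(b-1)-F(b)$.

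Our policy is Algorithm 2, which calls Algorithm 1 as a subroutine.

---

**Algorithm 1:** Search$(L)$, for $L\ge2$. It halts after exactly $L$ days.

**Initialization:** Set $\gamma=72B$, $K=\lceil\sqrt L+36B\log L\rceil$, $a_-=0$, $a_+=B$, $x=B/2$, $n=0$, and $S_a=0$ for all $a$.

**Stage 1:** While $a_+-a_-\ge2$:

1. Project $x$ onto $[a_-+1,a_+-1]$. Play a nearest integer $a$ and observe the signal $O$.
2. If $O\ne0$, increase $n$ by one, add $O$ to $S_a$, and replace $x$ by $x-\gamma O/n$.
3. If $S_a=-K$, set $a_-=a$. If $S_a=K$, set $a_+=a$.

**Stage 2:** For $n=1,2,4,\dots$, play $n$ days at each of $a_-$ and $a_+$, and compute (2) from these $2n$ days. As soon as $|\hat g|\ge\sqrt L/n$, commit for all remaining days: to $a_-$ if $\hat g>0$, and to $a_+$ otherwise.

**Output:** The level played on a uniformly random one of the $L$ days.

---

**Algorithm 2**

**Initialization:** Set $L_0=1+\lceil B^2\log^2(B+1)\rceil$ and $L_k=2^kL_0$.

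**Warm-up:** Run Search$(L)$ for $L=2,4,16,256,\dots$, squaring each time, while $L<L_0$. Then run Search$(L_0)$ and call its output $c_1$.

**Epoch $k=1,2,\dots$:** Play $c_k$ for $L_k$ days. The level *passes* if $0<c_k<B$ and the estimates of $F(c_k\pm1)-F(c_k)$ from these days are both at least $40/\sqrt{L_k}$. If it passes, set $c_{k+1}=c_k$. Otherwise run Search$(L_k)$ and call its output $c_{k+1}$.

**Clock:** Call the days of the schedule above *steps*. Draw $U$ uniformly from $[1/2,1]$ at the outset, and on actual day $t$ play the level of step $\lceil Ut\rceil$. If a step is played twice, ignore the second record.

---

The clock serves only to turn cumulative bounds into bounds for each day. Throughout, $\lesssim$ hides a universal constant, and
$$\mathcal Lv(u,y)=\lambda(u)[v(u,y+1)-v(u,y)]+\mu(u)[v(u,y-1)-v(u,y)].$$
The *drift* of a process is the density of its compensator. The processes whose drifts we compute are bounded and have integrable jump rates, so their compensated versions are martingales.

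## 4 THEORETICAL ANALYSIS

We first bound the error of the estimator (2), then bound the strength of the signal from below, and finally turn to regret.

### 4.1 Increment Estimation

**Lemma 2 (Rate-Free Error Bound)** For every block of size $n$ at level $b$,
$$\mathbb E\bigl(\hat g-g(b+1)\bigr)^2\le100/n .$$

*Proof:* Let $\sigma$ be the first time at which $Q=0$, or $H$ if there is none. Note that $Q(0)\ge n$. Let $A(u)$ be the total weight of the live lead days whose racks are empty.

*A martingale.* Let $\vartheta(u,y)$ be absolutely continuous in $u$, with $\vartheta(u,-1)=0$ and $\vartheta(u,B)$ constant. Put
$$M^\vartheta(u)=\sum_{i=1}^nw_i(u)\,\vartheta(u,Z_i(u\wedge\tau_i)).$$
Pick-ups are recorded at total rate $\mu Q$. Before $\sigma$, the weight of an empty live day therefore has drift $-\mu w_i$. Its contribution to the drift of $M^\vartheta$ is $-\mu w_i\vartheta(u,0)$, the same as that of a jump to $-1$ at rate $\mu$. So before $\sigma$ the drift of $M^\vartheta$ is
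$$\sum_{i\text{ live}}w_i\,(\partial_u+\mathcal L)\vartheta(u,Z_i).$$

Consider the walk stopped at $-1$ and $B$. Let $\varphi(u,y)\in[0,2]$ be one plus the conditional mean of its outcome $\chi(\cdot\,;-1,B)$, given that it is at $y$ at time $u$. Then $(\partial_u+\mathcal L)\varphi=0$ for $0\le y<B$. Hence $M=M^\varphi$ is a martingale up to $\sigma$. By Lemma 1 and (2),
$$M(0)=n(1+g(b+1)),\qquad M(H)=n(1+\hat g).$$

Next take $\vartheta=\varphi^2$ and $\vartheta=\mathbb I(y\ge0)$. With
$$\Gamma(u,y)=\lambda[\varphi(u,y+1)-\varphi(u,y)]^2+\mu[\varphi(u,y-1)-\varphi(u,y)]^2,$$
the drifts are $\sum_{\text{live}}w_i\Gamma(u,Z_i)$ and $-\mu A$. Therefore
$$\mathbb E\int_0^\sigma\sum_{i\text{ live}}w_i\Gamma(u,Z_i)\,du\le4n,\qquad\mathbb E\int_0^\sigma\mu A\,du\le n.\tag{3}$$

A recorded event on a live lead day changes $M$ by that day's weight times the corresponding increment of $\varphi$. Every recorded pick-up also changes $M$ by $-A\varphi(u,0)/Q$. Using $(x+y)^2\le2x^2+2y^2$, $w_i\le1$ and (3),
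$$\mathbb E(M(\sigma)-M(0))^2\le8n+8\,\mathbb E\int_0^\sigma\frac{\mu A^2}{Q}\,du.\tag{4}$$

*The cost of censoring.* Let $\Pi=\sum_{i\ne j}w_iw_j$, summed over ordered pairs of empty live lead days, and put $\psi=\Pi/(Q+1)$. Then $\psi(0)\le n$, and a drop-off cannot increase $\psi$. After a pick-up, $Q$ has fallen by at most one and $\Pi$ has become at most $(1-1/Q)^2\Pi+2A$. Before $\sigma$, the drift of $\psi$ is thus at most
$$\mu\left[\Bigl(1-\frac1Q\Bigr)^2\Pi+2A-\frac{Q\,\Pi}{Q+1}\right]
=\mu\left[2A-\frac\Pi Q+\frac{\Pi}{Q^2(Q+1)}\right]\le\mu\left[2A-\frac{\Pi}{2Q}\right].$$
Since $\psi\ge0$, (3) gives $\mathbb E\int_0^\sigma\mu\Pi/Q\,du\le6n$. Also $A^2\le\Pi+A$, so the expectation on the right of (4) is at most $7n$. The right side of (4) is therefore at most $64n$.

*After $\sigma$.* If $\sigma<H$, then just before $\sigma$ exactly one rack was nonempty. The pick-up at $\sigma$ sets the weight of every other live lead day to zero. At most one term of $M$ can change afterwards, so $|M(H)-M(\sigma)|\le2$. The root mean squared error of $\hat g$ is at most $(8\sqrt n+2)/n\le10/\sqrt n$. ■

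### 4.2 Signal Strength

The next result says that the signal can be noisy only where its mean changes quickly.

**Lemma 3 (Noise Forces Curvature)** For $0<a<B$,
$$s(a)\bigl(1-|h(a)|\bigr)\le16B\,\bigl(h(a+1)-h(a-1)\bigr).$$

*Proof:* Let $W$ be the walk $a+X-Y$ stopped at $0$ and $B$, with signal $O$. Let $v(u,y)$ be the conditional mean of the signal for a walk at $y$ at time $u$. Then $v(0,\cdot)=h$, $v$ is nondecreasing in $y$, and $(\partial_u+\mathcal L)v=0$ for $0<y<B$. For such $y$, write
$$v_+=v(u,y+1)-v(u,y),\qquad v_-=v(u,y)-v(u,y-1),\qquad\rho_u(y)=\mathbb P(W(u)=y).$$

Take an independent copy $(W',O')$, and consider the process $|v(u,W)-v(u,W')|$. When $W\ne W'$, a single jump cannot reverse their order. The absolute value then acts as a fixed sign, and the drift is zero. When $W=W'=y$ with $0<y<B$, the drift is $2(\lambda v_++\mu v_-)$. Hence
$$\mathbb E|O-O'|=2\int_0^H\sum_{0<y<B}\rho_u(y)^2\,(\lambda v_++\mu v_-)\,du.\tag{5}$$

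Now run a stopped walk from $a+1$ with the same customers as $W$. It is never below $W$, and it is at least $W+1$ while $W$ is interior. Both walks turn $v$ into a martingale, so
$$\sum_{0<y<B}\rho_u(y)v_+\le h(a+1)-h(a).$$
Likewise $\sum_{0<y<B}\rho_u(y)v_-\le h(a)-h(a-1)$. By (5),
$$\mathbb E|O-O'|\le2\bigl(h(a+1)-h(a-1)\bigr)\int_0^H\max_{0<y<B}\rho_u(y)\,(\lambda+\mu)\,du.\tag{6}$$

Call $\int(\lambda+\mu)$ over a time window its *mass*. The increment of $X-Y$ over a window of mass $m$ has a characteristic function of modulus $e^{-m(1-\cos\omega)}$, which is at most $e^{-2m\omega^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, each atom of the increment has probability at most $m^{-1/2}$. In particular, $W$ stays interior through a window of mass $4B^2$ with probability at most $1/2$.

Let $m$ be the mass of $[0,u]$. We always have $\max_{0<y<B}\rho_u(y)\le m^{-1/2}$. If $4B^2j\le m<4B^2(j+1)$ with $j\ge1$, split $[0,u]$ into $j-1$ windows of mass $4B^2$ and a last window of at least that mass. This gives $\max_{0<y<B}\rho_u(y)\le2^{-j}/B$. The integral in (6) is therefore at most
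$$\int_0^{4B^2}m^{-1/2}\,dm+\sum_{j\ge1}4B^2\,\frac{2^{-j}}B=8B .$$
Finally, $\mathbb E|O-O'|=2s-s^2-h^2\ge s(1-|h|)$, because $|h|\le s\le1$. ■

**Corollary 1 (Signal-to-Noise Ratio)** Let $J=[z-1,z+2]$. For every level $a$,
$$|h(a)|\ge\frac{s(a)\operatorname{dist}(a,J)}{72B}.$$

*Proof:* By symmetry, assume $a\ge z+3$. If $q(a)\le p(a)/2$, then $h(a)\ge s(a)/3$, which suffices.

Otherwise $q(a)>s(a)/3$ and $h(a)<1/3$. For $z+2\le y\le a-1$ we then have $0\le h(y)<1/3$ and $s(y)\ge2q(y)\ge2s(a)/3$. Lemma 3 gives $h(y+1)-h(y-1)\ge s(a)/(36B)$. Summing over these $a-z-2$ values of $y$, the left sides telescope to at most $2h(a)$. ■

### 4.3 Regret Analysis

**Lemma 4 (Fixed Horizon)** The expected regret of Search$(L)$ is $\lesssim\sqrt L+B\log L$. The expected value of $G$ at its output equals this regret divided by $L$.

*Proof:* The second claim follows from the choice of output. We prove the first in four steps.

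*Step 1: wrong closures.* Say that $a$ is *wrongly closed* if $a\ge z+1$ and $S_a$ reaches $-K$, or if $a\le z$ and $S_a$ reaches $K$. This is impossible when $s(a)=0$. Otherwise the gambler's ruin bound shows that its probability is at most
$$\left(\frac{s(a)-|h(a)|}{s(a)+|h(a)|}\right)^K\le\exp\left(-\frac{2K|h(a)|}{s(a)}\right).\tag{7}$$
A *failure* is a wrong closure of a level outside $J$. By Corollary 1, (7) is at most $L^{-k}$ at distance $k$ from $J$. A failure thus has probability at most $2/(L-1)\le4/L$. Since $G\le B$, runs with a failure contribute at most $4B$ to the expected regret.

*Step 2: regret in Stage 1.* Let $I=[z-2,z+3]$. Let $\xi(x)$ be $x$ minus its projection onto $I$, and put $d(x)=|\xi(x)|$. The sums in this step run over the Stage 1 days not preceded by a failure. On those days $a_-\le z+2$ and $a_+\ge z-1$. The interval $[a_-+1,a_+-1]$ then meets $I$, so projecting onto it does not increase $d$.

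For a step $x'=x-\gamma O/n$ with $O\ne0$, we have $d(x')\le|\xi(x)-\gamma O/n|$. Hence
$$\frac{n\,d(x')^2}{2\gamma}-\frac{(n-1)d(x)^2}{2\gamma}\le\frac{d(x)^2}{2\gamma}-O\,\xi(x)+\frac{\gamma}{2n}.$$
Let $x_t$ be the projected iterate and $a_t$ the level played on day $t$. Summing and taking expectations,
$$\mathbb E\sum_t h(a_t)\xi(x_t)\le\mathbb E\sum_t\frac{s(a_t)d(x_t)^2}{2\gamma}+\frac\gamma2(1+\log L).$$
If $d(x_t)>0$, then $h(a_t)\xi(x_t)=|h(a_t)|d(x_t)$ and $\operatorname{dist}(a_t,J)\ge d(x_t)$. By Corollary 1, the sum on the right is at most half the sum on the left. Therefore
$$\mathbb E\sum_t|h(a_t)|\,d(x_t)\le\gamma(1+\log L).$$

If $a_t\notin I$, then $d(x_t)\ge1/2$, and (1) gives
$$G(a_t)\le|h(a_t)|\bigl(d(x_t)+7/2\bigr)\le8|h(a_t)|\,d(x_t).$$
For each of the at most six levels $a\in I$, (1) gives $G(a)\le3|h(a)|$. By Wald's identity, $|h(a)|$ times the expected number of Stage 1 plays of $a$ equals $|\mathbb ES_a|\le K$. The days counted in this step thus cost at most $8\gamma(1+\log L)+18K$.

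*Step 3: the pair passed to Stage 2.* Suppose Stage 2 starts with no failure. Either $a_-=z$, so that the pair contains an optimal level, or the pair contains a wrongly closed level $a\in J$. In the second case $G(a)\le2|h(a)|$. By (7), playing the better member of the pair throughout Stage 2 would cost, in expectation over these runs, at most
$$\sum_{a\in J}2L|h(a)|e^{-2K|h(a)|}\le\frac{4L}{eK}\le2\sqrt L .$$

*Step 4: regret relative to the better member.* Condition on the pair, and put $\beta=|g(a_+)|$. We may assume $\beta>0$. For the round of size $n$, write $y=n\beta/\sqrt L$.

A wrong commitment in this round requires an estimation error of at least $\beta+\sqrt L/n$, and it costs at most $L\beta$. By Lemma 2 and Chebyshev's inequality, its expected cost is at most $100\sqrt L\,y/(1+y)^2$. Since $y$ doubles from round to round, these costs sum to at most $400\sqrt L$.

The first round costs at most $1$. The round of size $2n$ costs at most $2n\beta=2y\sqrt L$, and it takes place only if the round of size $n\le L$ was inconclusive. The terms with $y\le2$ sum to at most $8\sqrt L$. If $y>2$, an inconclusive round requires an error of at least $\beta/2$, which has probability at most $400/(n\beta^2)$. Each such term therefore contributes at most $800/\beta$. There are at most $\beta\sqrt L$ powers of two in $(2\sqrt L/\beta,L]$, so these terms total at most $800\sqrt L$.

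Adding the four steps proves the lemma. ■

We can now state the main result. Its proof is in the Appendix.

**Theorem 1 (Minimax Regret)** There are universal constants $c,C>0$ such that the following hold for every $B\ge1$.

**(i)** Under A0, for all $t,T\ge1$, Algorithm 2 satisfies
$$r_t\le C\left(\frac1{\sqrt t}+\frac{B\log(t+1)}t\right),\qquad R_T\le C\left(\sqrt T+B\log(T+1)\right).$$

**(ii)** Suppose in addition that $F$ has a unique minimizer $b^*$, with $0<b^*<B$. Put $\Delta=\min_{b\ne b^*}G(b)$ and $D=B\log(B+1)+1/\Delta$. Then for all $t\ge1$, Algorithm 2 satisfies
$$r_t\le CD^2t^{-3/2},\qquad\sup_TR_T\le CD .$$

**(iii)** For every $T\ge1$ and every policy, even one that observes all demand, there is an instance satisfying A1 with $H=2$ on which
$$R_T\ge c\left(\sqrt T+B\log(T+1)\right).$$

Under A0, the condition $0<b^*<B$ in (ii) cannot be dropped. Take only pick-ups in the first hour, with mean $m=\log2\pm1/8$, and only drop-offs in the second, with a sufficiently large mean. By Lemma 1, level $0$ is uniquely optimal for the smaller $m$ and suboptimal for the larger. Days started at $0$ have the same law in both instances.

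A policy with bounded regret in the first instance has positive probability of playing $0$ forever from some fixed day onward. The laws of the finitely many earlier days are equivalent in the two instances. The same event thus has positive probability in the second instance, where the regret is then linear.

## 5 COMPARISON WITH GREEDY SAA

The algorithm of GGS starts at $\lfloor B/2\rfloor$. After day $t$, it estimates each hourly rate by the recorded count divided by the time spent uncensored, with $0/0=0$. It then evaluates all levels on the same $n_t$ simulated days and plays a minimizer. The next result shows that its behavior on a fixed instance is very different from its worst case. Part (a) adapts the usual argument for SAA on a finite set (Kleywegt et al. 2002).

**Proposition 1 (Greedy SAA)**

**(a)** Under A1, if $n_t=\Omega(t)$, then $r_t\le C'e^{-c't}$ for positive constants depending on the instance and the budget sequence.

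**(b)** For every $B\ge2$, every $T$ and every budget sequence, there is an instance satisfying A1 on which $R_T\ge(T-1)/11$.

*Proof:* (a) Fix an hour and a type of customer, with true rate $\eta$. Let $N_t$ be the recorded count and $E_t\le t$ the uncensored time up to day $t$. Under A1, the expected uncensored time in one day is at least some $e_0>0$, for every starting level. By Azuma's inequality, $E_t\ge e_0t/2$ except with exponentially small probability.

For every real $\omega$, $\exp(\omega N_t-\eta E_t(e^\omega-1))$ is a martingale. So for each fixed $\varepsilon>0$, the probability that $|N_t-\eta E_t|>\varepsilon e_0t/2$ is exponentially small too. Outside these events, all estimated rates are within $\varepsilon$ of the truth.

Coupling the true and estimated Poisson processes, Lemma 1 shows that each $g(b)$ then changes by at most $4H\varepsilon$. The simulated increments are averages of $n_t$ variables in $[-1,1]$, so Hoeffding's inequality applies to them. For small $\varepsilon$, every nonzero $g(b)$ is therefore estimated with the correct sign, except with exponentially small probability. In that case any SAA minimizer is optimal, by convexity.

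(b) Let $H=2$, with $(\lambda,\mu)=(\delta,2)$ in the first hour and $(\nu,\delta)$ in the second. Let $\delta\to0$ and $\nu\to\infty$ with $T$ fixed. With probability tending to $e^{-2}$, no pick-up occurs in the first hour of day 1 and no customer of rate $\delta$ appears in the $T$ days.

On this event, all rate estimates after day 1 are zero except that of $\nu$, which tends to infinity in probability. With conditional probability tending to one, every simulated day has at least $B$ drop-offs and no pick-ups. Level $0$ is then the unique SAA minimizer. A day started at $0$ records no pick-ups, so the same reasoning applies on every later day. Finally, $G(0)\ge-g(1)\to1-2e^{-2}$, and $e^{-2}(1-2e^{-2})>1/11$. ■

Part (a) sharpens Theorem 4 of GGS under its own hypotheses, and on a fixed A1 instance it eventually beats the bound in Theorem 1(ii). Part (b) shows that greedy SAA has no sublinear guarantee that is uniform over the rates. Theorem 1(i) provides such a guarantee for Algorithm 2.

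## 6 CONCLUSIONS

For a single rack with Poisson demand, the minimax regret is of order $\sqrt T+B\log(T+1)$. This order is the same for piecewise constant and for arbitrary integrable rates, and the same with and without censoring. The policy that attains it also has bounded regret whenever the optimal level is unique and interior.

Our constants are large, and we have not tested the policy numerically. It remains open whether a lightly modified greedy rule attains the same bound. Networks of racks, and demand without independent increments, also lie outside the present analysis.

## A APPENDIX

**Proof of Theorem 1(i).** We first bound the regret per step, ignoring the clock. By the choice of $L_0$, the bound in Lemma 4 is $\lesssim B\log L$ for $2\le L\le L_0$. It is at most $C_1\sqrt L$ for $L\ge L_0$, with $C_1$ universal.

Let $L'$ be the length of the last warm-up run begun within the first $T$ steps. Then $L'\le\min\{L_0,\max(2,T^2)\}$. The logarithms of the lengths of the runs begun so far sum to at most $3\log L'$. These runs therefore cost $\lesssim B\log(1+\min\{T,L_0\})$.

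Let $G_k=\mathbb EG(c_k)$, and let $\alpha_k$ be the probability that $c_k$ does not pass. By convexity, a suboptimal level has a strictly better neighbor. It can pass only if the corresponding estimate errs by at least $40/\sqrt{L_k}$. By Lemma 2, this has probability at most $1/16$. Writing $\mathcal E_k$ for the expected regret of epoch $k$, we obtain
$$G_{k+1}\le\frac{G_k}{16}+\frac{C_1\alpha_k}{\sqrt{L_k}},\qquad\mathcal E_k\le L_kG_k+C_1\alpha_k\sqrt{L_k}.\tag{8}$$
Since $G_1\le C_1/\sqrt{L_0}$, induction gives $G_k\le2C_1/\sqrt{L_k}$. Hence $\mathcal E_k\lesssim\sqrt{L_k}$.

Epoch $k$ begins after at least $L_{k-1}$ steps. The epochs that can begin within $T$ steps thus have $L_k\le2T$, and together they cost $\lesssim\sqrt T$. So the first $T$ steps cost $\lesssim\sqrt T+B\log(T+1)$.

The clock plays each step at most twice, which proves the bound on $R_T$. The sequence of steps is independent of $U$. Moreover, $\lceil Ut\rceil$ lies in $[t/2,t]$ and takes each value with probability at most $2/t$. Therefore
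$$r_t\le\frac2t\times\bigl(\text{expected regret of the steps in }[t/2,t]\bigr),\tag{9}$$
which proves the bound on $r_t$. ■

**Proof of Theorem 1(ii).** Let $k_0$ be the first $k\ge1$ with $\Delta\sqrt{L_k}\ge\max\{80,16C_1\}$, and put $L_*=L_{k_0}$. Then $\Delta^{-2}\le L_*\lesssim D^2$.

For $k\ge k_0$, the level $b^*$ fails to pass only if one of its two estimates errs by at least $\Delta/2$. By Markov's inequality and Lemma 2,
$$\alpha_k\le\frac{G_k}\Delta+\frac{800}{L_k\Delta^2}.$$
Substituting in (8) gives
$$G_{k+1}\le G_k/8+800C_1L_*L_k^{-3/2}.$$
We have $G_{k_0}\lesssim L_*^{-1/2}$ and $2^{3/2}/8<1$, so $G_k\lesssim L_*L_k^{-3/2}$ for all $k\ge k_0$. Using (8) and $1/\Delta\le\sqrt{L_k}$, we get $\mathcal E_k\lesssim L_*/\sqrt{L_k}$ for these $k$. Together with part (i), this shows that for every $k$,
$$\mathcal E_k\lesssim\min\left\{\sqrt{L_k},\ L_*/\sqrt{L_k}\right\}.$$
Summing over $k$ and adding the warm-up gives $\sup_TR_T\lesssim D$.

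The warm-up ends by step $3L_0$, and epoch $k$ ends by step $6L_k$. If $t>6L_0$, the steps in $[t/2,t]$ therefore lie in epochs with $L_k\ge t/12$. Their total expected regret is $\lesssim L_*/\sqrt t$. If $t\le6L_0$, it is $\lesssim D\lesssim D^2/\sqrt t$. In both cases (9) gives $r_t\lesssim D^2t^{-3/2}$. ■

**Proof of Theorem 1(iii).** We use the following form of Le Cam's method. Suppose two instances satisfy $G(b)+G'(b)\ge\beta$ for all $b$. Suppose also that the uncensored data before day $t$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$, so
$$r_t+r_t'\ge\beta/2.\tag{10}$$
The divergence of a Poisson law with mean $m'$ from one with mean $m$ is at most $(m'-m)^2/m$.

Below we take limits $\delta\to0$ and $\nu\to\infty$ with $B$ and $T$ fixed. The gaps converge uniformly over each family of instances, and the divergences do not depend on $\delta$ or $\nu$. We may thus compute with the limiting gaps, at the cost of a constant factor.

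*The term $\sqrt T$.* Take $(\lambda,\mu)=(\delta,m)$ in the first hour and $(\nu,\delta)$ in the second. Let $m=\log2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. In the limit, $g(1)=2e^{-m}-1$. This is at most $-\varepsilon/2$ in one instance and at least $\varepsilon$ in the other. By convexity we may take $\beta=\varepsilon/2$. The divergence over $T$ days is below $1/2$, so (10) shows that one instance has $R_T\gtrsim\sqrt T$.

*The term $B\log T$.* Put $N=B+1$ and $\Lambda=N^2/256$, and suppose $N\ge4$. For $\theta\in[0,N/64]$, take $(\lambda,\mu)=(\Lambda+\theta,\Lambda)$ in the first hour and $(\nu,\nu)$ in the second.

Let $W$ be the walk started at $x$ and stopped at time $\tau$, when it reaches $0$ or $N$. By Lemma 1, the gambler's ruin formula and optional stopping, the limiting increments are
$$g_\theta(x)=\frac2N\,\mathbb E_xW(1)-1=\frac2N\bigl(x+\theta\,m_\theta(x)\bigr)-1,\qquad m_\theta(x)=\mathbb E_x(\tau\wedge1).\tag{11}$$
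This formula also defines $g_\theta(0)=-1$ and $g_\theta(N)=1$.

We first show that $g_\theta$ varies slowly in $x$. Walks from $x$ and $x+1$ with the same customers differ by one until one of them stops. If the upper walk stops first, their expected difference at time $1$ is at most $1$, because $\theta\ge0$.

If the lower walk stops first, the upper walk is then at $1$. The function $\zeta(y)=\sum_{j=0}^{y-1}(1+\theta/\Lambda)^{-j}$ is harmonic for the walk, with $\zeta(1)=1$. Since $N\theta/\Lambda\le4$, we have $\zeta(y)\ge e^{-4}y$ for $y\le N$. The expected difference at time $1$ is therefore at most $e^4$. With $\kappa=2e^4$, we conclude that
$$0\le g_\theta(x+1)-g_\theta(x)\le\kappa/N .$$
Summing increments from $b$ towards the minimizer gives
$$G_\theta(b)\ge\sum_{j\ge1}\Bigl(|g_\theta(b)|-\frac{j\kappa}N\Bigr)_+\ge\frac N{2\kappa}\Bigl(|g_\theta(b)|-\frac\kappa N\Bigr)_+^2 .\tag{12}$$

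Next we show that $g_\theta$ is sensitive to $\theta$. Let $\theta$ and $\theta'=\theta+\varepsilon$ lie in $[0,N/64]$, with $\varepsilon>0$. If $x\notin[N/4,3N/4]$, then (11) gives $|g_\theta(x)|\ge1/4$.

Otherwise, stopping by time $1$ requires the centered walk to move by at least $N/5$. By Kolmogorov's inequality this has probability at most $3\Lambda/(N/5)^2<1/2$, so $m_{\theta'}(x)\ge1/2$. By Pinsker's inequality, $|m_{\theta'}(x)-m_\theta(x)|\le\varepsilon/\sqrt\Lambda$. Hence
$$\theta'm_{\theta'}(x)-\theta m_\theta(x)\ge\frac\varepsilon2-\frac{\theta\varepsilon}{\sqrt\Lambda}\ge\frac\varepsilon4 .$$
In either case, $\max\{|g_\theta(x)|,|g_{\theta'}(x)|\}\ge\varepsilon/(4N)$. If $\varepsilon\ge8\kappa$, then (12) gives
$$G_\theta(b)+G_{\theta'}(b)\ge\frac{\varepsilon^2}{128\kappa N}\qquad\text{for all }b.$$

For day $t$, choose $\varepsilon_t=N/(128\sqrt t)$. The divergence is at most $t\varepsilon_t^2/\Lambda=1/64$. Also $\varepsilon_t\ge8\kappa$ whenever $t\le c_1N^2$, where $c_1=(1024\kappa)^{-2}$. For those $t$, (10) gives $r_t(\theta)+r_t(\theta+\varepsilon_t)\gtrsim N/t$. Integrating over $\theta\in[0,N/128]$ shows that the average of $r_t(\theta)$ over $[0,N/64]$ is $\gtrsim N/t$.

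Put $T'=\min\{T,\lfloor c_1N^2\rfloor\}$. Summing over $t\le T'$, we find that some $\theta$ has $R_T\gtrsim B\log(1+T')$. This bound is trivial when $T'=0$, which covers $N<4$.

*Combining the two terms.* If $T'<T$, then $1+T'>c_1N^2$. The inequality $\log y\le2\sqrt y$ then gives
$$B\log\frac{1+T}{1+T'}\lesssim\sqrt T .$$
So in all cases $\sqrt T+B\log(T+1)\lesssim\max\{\sqrt T,\,B\log(1+T')\}$, and one of the two families contains the required instance. ■
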